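\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\Z}{\vk{Z}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QED}{\hfill $\Box$\medskip}

\begin{document}

\centerline{\Large Extremes of Infinite-Dimensional Gamma and Gaussian Chaos}
\vskip 0.6cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Consider independent risks in the Gumbel max-domain of attraction with scaling function $qu^{q-1}$, subject to uniform tail bounds. Examples are Gaussian risks ($q=2$) and $p$th powers of Gamma risks ($q=1/p$). For $q\le 2$ we prove that every homogeneous Lipschitz functional of an almost surely bounded family of polynomials of bounded degree in these risks is in the Gumbel max-domain of attraction, provided that an explicit variational constant is positive. This constant determines the scaling function, and it is positive for the supremum norm of any non-constant family. No smoothness, convexity or summability is assumed. For every $q>2$ the statement fails, already for suprema of weighted sums. For $q<1$ the tail of the functional is asymptotically equal to that of a homogeneous function of finitely many risks.

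\section{Introduction and Main Result}

Let $X_1,X_2,\ldots$ be independent random variables (rvs), where $X_i$ has the $Gamma(\alpha_i,1)$ distribution. For every $d$ the vector $(X_1,\ldots,X_d)$ is a Dirichlet random vector: it equals $R\vk U$, with the radius $R=X_1+\cdots+X_d$ independent of $\vk U$. We write $S\in GMDA(w)$ if the rv $S$ is unbounded above and belongs to the Gumbel max-domain of attraction (MDA) with scaling function $w$, that is,
\begin{equation}\label{gum}
\pk{S>u+x/w(u)}\sim e^{-x}\,\pk{S>u},\qquad u\to\infty,\quad x\in\R .
\end{equation}
Hashorva \cite{H} found the tail of the aggregated risk $\sum_{i\le d}\lambda_iX_i^p$ for Dirichlet vectors with any radius in the Gumbel MDA, and deduced that the aggregated risk is in that MDA too. He also observed that this conclusion is not tied to sums. If $h$ is homogeneous of order $p$, then $h(R\vk U)=R^ph(\vk U)$. By \cite{DFH}, this Dirichlet chaos is in the Gumbel MDA whenever $h(\vk U)$ has a finite positive upper endpoint and $R\in GMDA(w)$ with $w$ regularly varying. Thus the Gumbel approximation is available even when the tail itself cannot be computed.

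Many aggregated risks depend on infinitely many factors: the supremum of a process, a Parisian ruin functional, the norm of a random operator. When $\sum_i\alpha_i=\infty$ there is no radius, and the argument above breaks down. In this paper we show that its conclusion nevertheless survives in infinite dimension, exactly as long as the tails of the factors are of Gaussian order or heavier.

Fix $q>0$ and let $Y_1,Y_2,\ldots$ be independent rvs with the following properties.
\begin{itemize}
\item[{\bf A1.}] For each $i$ we have $Y_i\in GMDA(w)$ with $w(u)=qu^{q-1}$, and either $Y_i\ge0$ or also $-Y_i\in GMDA(w)$.
\item[{\bf A2.}] For some $K\ge1$ and all $i\ge1$, $u\ge0$ we have $K^{-1}e^{-Ku^q}\le\pk{|Y_i|>u}\le Ke^{-u^q/K}$.
\end{itemize}
Densities are not required, and for identically distributed risks A2 follows from A1. Both conditions hold with $q=1/p$ for $Y_i=I_iX_i^p$, if $0<\inf_i\alpha_i\le\sup_i\alpha_i<\infty$ and the $I_i$'s are independent random signs, independent of the $X_i$'s, with $\pk{I_i=1}>0$. They hold with $q=2$ for $N(0,1/2)$ risks.

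Let $\phi_{i,j}$ be the orthonormal polynomial of degree $j$ for the law of $Y_i$, with leading coefficient $\kappa_{i,j}>0$. For a finitely supported multi-index $\nu$ put $|\nu|=\sum_i\nu_i$, $\phi_\nu(y)=\prod_i\phi_{i,\nu_i}(y_i)$, $\kappa_\nu=\prod_i\kappa_{i,\nu_i}$ and $y^\nu=\prod_iy_i^{\nu_i}$. A {\it bounded chaos of degree $k$} is a family $\Z=(Z_t)_{t\in T}$, with $T$ countable, such that
\begin{equation}\label{chaos}
Z_t=\sum_{|\nu|\le k}a_{t,\nu}\phi_\nu(Y_1,Y_2,\ldots),\qquad \sum_\nu a_{t,\nu}^2<\infty,\qquad \|\Z\|:=\sup_{t\in T}|Z_t|<\infty\ \text{ a.s.}
\end{equation}
The first two conditions say only that $Z_t$ is an $L^2$ limit of ordinary polynomials of degree at most $k$ in the $Y_i$'s. The {\it leading part} of $\Z$ is defined, for finitely supported sequences $y$, by
$$\hZ(y)=\Bigl(\sum_{|\nu|=k}a_{t,\nu}\kappa_\nu y^\nu\Bigr)_{t\in T}.$$
We identify $y\in\R^d$ with $(y_1,\ldots,y_d,0,\ldots)$ and write $|y|_q=(\sum_i|y_i|^q)^{1/q}$. Let $\B$ be the set of finitely supported $y$ such that $|y|_q\le1$, and $y_i\ge0$ whenever $Y_i\ge0$ a.s.

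Denote by $\HH_L$ the class of functionals $h:\ell_\infty(T)\to\R$ which are measurable for the $\sigma$-field generated by the coordinates and satisfy
$$h(cz)=c\,h(z),\quad c>0,\qquad\qquad |h(z)-h(z')|\le L\|z-z'\| .$$
Finally, set
$$\sigma(h)=\sup_{y\in\B}h(\hZ(y)).$$
This constant is finite in all cases in which we use it, see Lemma \ref{approx}.

\begin{theo}\label{main}
Assume A1 and A2. Let $\Z$ be a bounded chaos of degree $k\ge1$, let $h\in\HH_L$ and put $S=h(\Z)$.

a) If $q\le2$ and $\sigma(h)>0$, then
\begin{equation}\label{st:a}
S\in GMDA(w_h),\qquad w_h(u)=\frac qk\,\sigma(h)^{-q/k}\,u^{q/k-1}.
\end{equation}
For every $\sigma_0>0$ the relation \eqref{gum} holds uniformly for $h\in\HH_L$ with $\sigma(h)\ge\sigma_0$ and for $x$ in compact sets.

b) If $q<1$ and $\sigma(h)>0$, then for every sufficiently large $d$
\begin{equation}\label{st:b}
\pk{S>u}\sim\pk{h\bigl(\hZ(Y_1,\ldots,Y_d)\bigr)>u},\qquad u\to\infty .
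\end{equation}
If $q=1$ and $\sigma(h)>0$, then for every sufficiently large $d$ the ratio of the two sides stays bounded away from $0$ and $\infty$.

c) If $q>2$, then statement a) remains true under the additional condition
\begin{equation}\label{summ}
\sum_\nu\sup_{t\in T}|a_{t,\nu}|<\infty .
\end{equation}
Without an additional condition it is false: for every sequence satisfying A1 and A2 with $q>2$ there is a bounded chaos $\Z$ of degree $1$ such that $\|\Z\|$ is in no MDA.
\end{theo}

{\bf Remarks}: a) For $h=\|\cdot\|$ we have $\sigma(h)>0$ as soon as some $Z_t$ has exact degree $k$, because a non-zero polynomial does not vanish on a set with interior points. Hence, for the risks $Y_i=I_iX_i^p$ above, {\it the norm of every non-constant bounded chaos is in the Gumbel MDA if and only if $p\ge1/2$}. This threshold cannot be seen in finite dimension, where \eqref{summ} is automatic.

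b) By Lemma \ref{incr}, \eqref{st:a} implies
\begin{equation}\label{logas}
-\log\pk{S>u}\sim(u/\sigma(h))^{q/k},\qquad u\to\infty,
\end{equation}
but it is much more precise than \eqref{logas}. It says that, given $S>u$, the scaled overshoot $w_h(u)(S-u)$ converges to the unit exponential law. It also gives $\E{S-u\mid S>u}\sim1/w_h(u)$ and the Gumbel limit for maxima of independent copies of $S$; see \cite{Res}.

c) Statement b) is a principle of finitely many big jumps. For $Y_i=X_i^p$ with $p>1$ it reduces the exact tail of $S$ to that of a finite-dimensional Dirichlet chaos $R^{kp}h(\hZ(U_1^p,\ldots,U_d^p))$. It does not extend to $q\in(1,2]$: for $S=\sum_i2^{-i}Y_i$ every truncation has a strictly smaller constant in \eqref{logas}. For $q\ge1$ we do not claim an asymptotic formula for $\pk{S>u}$ itself.

Section 2 compares the theorem with earlier work and gives applications. The proofs are in Section 3. They rely on a moment inequality which is proved in the Appendix.

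\section{Discussions and Extensions}

For a single weighted sum of independent and identically distributed risks, Gumbel attraction under summability conditions on the weights goes back to Rootz\'en \cite{Roo86,Roo87} and to Davis and Resnick \cite{DR}; see \cite{AHLT} for finite Weibull-like sums. Exact tails of finite-dimensional Gaussian chaos are derived in \cite{HKP}. A few-big-jumps principle for sums of stretched-exponential vectors is studied in \cite{GPT} by means of large deviations.

For Gaussian risks and $k=1$, statement a) is classical when $h$ is convex or concave. It then follows from \eqref{logas} and Ehrhard's inequality \cite{Ehr}; see also \cite{Lif}. This argument needs the Gaussian law, degree one and convexity. For norms of Banach space valued Wiener chaos, the logarithmic estimate \eqref{logas} is due to Borell \cite{Bor}; see also Ledoux \cite{Led}. Sharper results for processes, such as \cite{Pit,CS}, assume a specific local structure of the covariance. We are not aware of an earlier ratio limit theorem for general non-convex functionals of Gaussian processes, for general bounded chaos processes of degree $k\ge2$, or for general bounded processes built from Gamma risks.

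Our proof recovers a Dirichlet radius from the finitely many risks that are large, and then moves this radius by a bounded amount. The use of the radius comes from \cite{H,DFH}. Conditioning on one-dimensional fibres is the stratification method of \cite{DLS}, and finite-dimensional approximation of a chaos is used in \cite{Bor,Led}. The approximation error is far larger than the Gumbel scale $1/w_h(u)$. The point of the proof is that its {\it increment} along a fibre is small on that scale.

\subsection{Banach spaces and Wiener chaos}

Theorem \ref{main} covers chaos with values in a separable Banach space $E$, and in particular continuous processes on compact metric spaces. Indeed, $E$ embeds isometrically in $\ell_\infty(\mathbb N)$, and a homogeneous $L$-Lipschitz functional $h$ on $E$ has the extension $\inf_{z'\in E}(h(z')+L\|z-z'\|)$, which belongs to $\HH_L$.

Let $J_j(f)$ denote the multiple Wiener--It\^o integral of order $j$ over a separable Hilbert space $\mathfrak H$. Expanding in an orthonormal basis and taking $N(0,1/2)$ risks, we obtain the following result.

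\begin{korr}\label{wiener}
Let $Z_t=\sum_{j=0}^kJ_j(f_{t,j})$, $t\in T$, be almost surely bounded, where $k\ge1$, and let $h\in\HH_L$. If
$$\sigma_*=\sup_{\|g\|_{\mathfrak H}\le1}h\bigl((\langle f_{t,k},g^{\otimes k}\rangle)_{t\in T}\bigr)>0,$$
then $h(\Z)\in GMDA(w)$ with $w(u)=k^{-1}\sigma_*^{-2/k}u^{2/k-1}$.
\end{korr}

For continuous processes on compact time intervals this applies, whenever $\sigma_*>0$, to the Parisian functional $\sup_t\inf_{s\in[t,t+a]}Z_s$ and to the conjunction functional $\sup_t\min_{j\le n}Z_{j,t}$. Neither is convex or concave. Deterministic trends are allowed, since they only change the term of order zero.

As another example, let $Z$ be a Hermite process of order $k$ and self-similarity index $H\in(1/2,1)$, and consider $M=\sup_{t\ge0}(Z_t-ct)$ with $c>0$. Self-similarity gives
$$\pk{M>u}=\pk{\sup_{t\ge0}\frac{Z_t}{1+ct}>u^{1-H}},\qquad u>0.$$
The process on the right is bounded, because $\E{\sup_{t\le2^n}|Z_t|}=O(2^{nH})$. Its constant $\sigma_*$ is positive, because the kernels are non-negative. Hence $M$ is in the Gumbel MDA with scaling function $(1-H)k^{-1}\sigma_*^{-2/k}u^{2(1-H)/k-1}$.

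\subsection{Joint tails and max-stable approximation}

The uniformity in Theorem \ref{main} allows us to treat several aggregated risks together. Statement i) below says that the model of Ledford and Tawn \cite{LedT} holds, with an explicit coefficient. Statement ii) is the counterpart of the asymptotic independence result in \cite{H}. We write $VaR_S$ for the quantile function of $S$.

\begin{sat}\label{joint}
Assume A1 and A2 with $q\le2$, and let $\Z$ be a bounded chaos of degree $k\ge1$. Let $h_1,\ldots,h_n\in\HH_L$ be normalised so that $\sigma(h_j)=1$, and put $S_j=h_j(\Z)$.

i) If $\eta=\sigma(\min_jh_j)^{q/k}>0$, then $\pk{S_j>VaR_{S_j}(1-b)\text{ for all }j\le n}$ is regularly varying as $b\downarrow0$ with index $1/\eta$.

ii) If $\sigma(\min(h_i,h_j))<1$ for all $i\ne j$, then $(S_1,\ldots,S_n)$ is in the MDA of the max-stable law with independent Gumbel margins.
\end{sat}

\subsection{The Lipschitz condition}

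In finite dimension the argument of \cite{H} needs no regularity of $h$. In infinite dimension even continuity is not enough. Let $\xi_1,\xi_2,\ldots$ be independent $N(0,1)$ rvs, and put $Z_1=\xi_1$ and $Z_i=\xi_i/\sqrt{2\log i}$ for $i\ge2$. The seminorm $n(z)=\limsup_i|z_i|$ satisfies $n(\Z)=1$ a.s. Let $b$ be the $2$-periodic function with $b(x)=-|x|$ on $[-1,1]$, and set
$$h(z)=z_1+n(z)\,b\bigl(z_1/n(z)\bigr),$$
with $h(z)=z_1$ if $n(z)=0$. This functional is measurable, continuous and homogeneous, and $\sigma(h)>0$. However, $S=h(\Z)=\xi_1+b(\xi_1)$ equals $2j$ when $2j\le\xi_1\le2j+1$. Therefore $\pk{S>2j}/\pk{S\ge2j}\to0$, and $S$ is in no MDA.

\section{Proofs}

We begin with two lemmas. By A2, the laws of the $Y_i$'s are tight, their moments of each order are uniformly bounded, and each of their weak limit points has unbounded support. The Gram matrices of $1,Y_i,\ldots,Y_i^k$ are therefore uniformly positive definite. Consequently, the coefficients of $\phi_{i,j}$, $j\le k$, are bounded uniformly in $i$. For a real or vector valued rv $V$ we write $\|V\|_m=(\E{\|V\|^m})^{1/m}$.

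\begin{lem}\label{incr}
Let $G\ge0$ satisfy $G\in GMDA(1)$. Put $\Psi(s)=-\log\pk{G>s}$ and
$$g_a(b)=\inf\{s\ge a:\Psi(s)-\Psi(a)\ge b\},\qquad b\ge0 .$$
There is a function $\omega(a)\to0$, $a\to\infty$, such that for large $a$ and all $a\le s\le s'$, $0\le b\le b'$
\begin{align}
|\Psi(s')-\Psi(s)-(s'-s)|&\le\omega(a)(1+s'-s),\label{inc1}\\
|g_a(b')-g_a(b)-(b'-b)|&\le\omega(a)(1+b'-b).\label{inc2}
\end{align}
In particular $\Psi(s)\sim s$. If $\mathcal E$ is a unit exponential rv, then $g_a(\mathcal E)$ has the law of $G$ given $G>a$.
\end{lem}

\textsc{Proof of Lemma} \ref{incr} By monotonicity, $\Psi(s+x)-\Psi(s)\to x$ uniformly for $x\in[0,1]$. Summing over unit steps gives \eqref{inc1}. The jumps of $\Psi$ to the right of $a$ are then at most $\omega(a)$, so $|\Psi(g_a(b))-\Psi(a)-b|\le\omega(a)$. Inserting $s=g_a(b)$ and $s'=g_a(b')$ in \eqref{inc1} gives \eqref{inc2}, with $6\omega(a)$ in place of $\omega(a)$, once $\omega(a)\le1/2$. The last claim holds because $g_a(b)\le s$ is equivalent to $b\le\Psi(s)-\Psi(a)$ for $s\ge a$. \QED

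By A1, the lemma applies to $(Y_i)_+^q$ and, unless $Y_i\ge0$, also to $(-Y_i)_+^q$.

\begin{lem}\label{approx}
Assume A2, and let $\Z$ be a bounded chaos of degree $k\ge1$. Suppose that $q\le2$ or that \eqref{summ} holds. Then, for some constant $C$,
\begin{equation}\label{lead}
\|\hZ(y)\|\le C|y|_q^k,\qquad\quad \lim_{d\to\infty}\,\sup_{y\in\B}\|\hZ(y)-\hZ(y_1,\ldots,y_d)\|=0 .
\end{equation}
Further, given $\Lambda>0$, for every large $d$ there are a random polynomial $Z(\cdot):\R^d\to\ell_\infty(T)$ of degree at most $k$ and a rv $\Xi\ge0$, both functions of $(Y_i)_{i>d}$, such that $\E{e^{\Lambda\Xi^q}}<\infty$ and almost surely
\begin{equation}\label{rem}
\Z=Z(Y_1,\ldots,Y_d),\qquad \|Z(y)-\hZ(y)\|\le\Xi\,(|y|_q+\Xi)^{k-1}\quad\text{for all }y\in\R^d .
\end{equation}
\end{lem}

\textsc{Proof of Lemma} \ref{approx} Constants $C$ do not depend on $d$, whereas constants $C_d$ may. Write $\nu\not\prec d$ if $\nu_i>0$ for some $i>d$, and let $\mu$ range over the multi-indices supported in $\{1,\ldots,d\}$ with $|\mu|\le k$. Grouping the terms of \eqref{chaos} gives $\Z=Z(Y_1,\ldots,Y_d)$, where
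$$Z(y)_t=\sum_\mu\phi_\mu(y)\,(a_{t,\mu}+B_{t,\mu}).$$
Here $B_{t,\mu}$ is a centred chaos of degree at most $k-|\mu|$ in $(Y_i)_{i>d}$, and $B_{t,\mu}=0$ if $|\mu|=k$.

Suppose first that $q\le2$, so that $|y|_2\le|y|_q$. By Theorem \ref{mom} in the Appendix,
$$\|\Z\|_2<\infty,\qquad \delta_d:=\sup_t\Bigl(\sum_{\nu\not\prec d}a_{t,\nu}^2\Bigr)^{1/2}\to0 .$$
Since $\sum_{|\nu|=j}\kappa_\nu^2y^{2\nu}\le C|y|_2^{2j}$ for $j\le k$, the Cauchy--Schwarz inequality gives \eqref{lead}. The same bound gives $(\sum_{|\mu|=j}\phi_\mu(y)^2)^{1/2}\le C(|y|_q+C_d)^j$. For $0\le j<k$ put
$$\Xi_j=\sup_t\Bigl(\sum_{|\mu|=j}B_{t,\mu}^2\Bigr)^{1/2}.$$
This rv is finite, because $a_{t,\mu}+B_{t,\mu}$ is the conditional expectation of $Z_t\phi_\mu(Y_1,\ldots,Y_d)$ given $(Y_i)_{i>d}$. It is the norm of the chaos $\sum_{|\mu|=j}c_\mu B_{t,\mu}$, indexed by $t$ and by the rational points $c$ of the Euclidean unit ball. This chaos has degree at most $k-j$, and each of its components has $L^2$ norm at most $\delta_d$. Theorem \ref{mom} thus yields
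\begin{equation}\label{xij}
\limsup_{m\to\infty}m^{-(k-j)/q}\|\Xi_j\|_m\le C\delta_d .
\end{equation}
By the Cauchy--Schwarz inequality again,
\begin{equation}\label{xij2}
\|Z(y)-\hZ(y)\|\le C_d(1+|y|_q)^{k-1}+C\sum_{j<k}(|y|_q+C_d)^j\,\Xi_j .
\end{equation}

Under \eqref{summ} we take instead $\delta_d=\sum_{\nu\not\prec d}\sup_t|a_{t,\nu}|$ and $\Xi_j=\sum_{|\mu|=j}\sup_t|B_{t,\mu}|$. Then \eqref{lead}, \eqref{xij} and \eqref{xij2} follow from the triangle inequality and the bounds
$$|y^\nu|\le|y|_q^{|\nu|},\qquad |\phi_\mu(y)|\le C(1+|y|_q)^{|\mu|},\qquad \|\phi_\nu(Y_1,Y_2,\ldots)\|_m\le Cm^{|\nu|/q}.$$

In both cases \eqref{xij2} gives \eqref{rem} with $\Xi=C_d+C\max_{j<k}\Xi_j^{1/(k-j)}$ and suitable constants. By \eqref{xij}, $\limsup_mm^{-1/q}\|\Xi\|_m\le C\delta_d^{1/k}$ once $\delta_d\le1$. As $\delta_d\to0$, expanding the exponential shows that $\E{e^{\Lambda\Xi^q}}<\infty$ for all large $d$. \QED

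\textsc{Proof of Theorem} \ref{main} $a)$ We use the condition $q\le2$ only through Lemma \ref{approx}, so the proof also gives the first claim of statement $c)$.

Dividing $h$ by $\sigma(h)$ and changing $L$, we may assume that $\sigma(h)=1$.Put $G=S_+^{q/k}$. It suffices to show that, uniformly in $h$,
\begin{equation}\label{goal}
\liminf_{s\to\infty}\frac{\pk{G>s+x}}{\pk{G>s}}\ge e^{-x},\qquad |x|\le1 .
\end{equation}
Indeed, \eqref{goal} with $(s+x,-x)$ in place of $(s,x)$ is the matching upper bound. Iteration and monotonicity give convergence locally uniformly in $x\in\R$. The substitution $s=(u/\sigma(h))^{q/k}$ then gives \eqref{st:a}. It preserves uniformity, since $\sigma$ is bounded on $\HH_L$ by \eqref{lead}.

Fix a small $\ve>0$ and put $r=s^{1/q}$, so that $\{G>s\}=\{S>r^k\}$. Below, constants $C$ do not depend on $h$, $s$, $\ve$, or on the parameters $d$ and $\delta$ to be chosen. The $o(\cdot)$ terms refer to $s\to\infty$ with $\ve,d,\delta$ fixed, and are uniform in $h$.

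Apply Lemma \ref{approx} with $\Lambda=3\ve^{-q}$, taking $d$ so large that the supremum in \eqref{lead} is at most $\ve$. The event $\Omega=\{\Xi\le\ve r\}$ is independent of $\vk Y=(Y_1,\ldots,Y_d)$, and $\pk{\Omega^c}=O(e^{-3s})$. On $\Omega$, if $|y|_q\le2\cdot3^{1/q}r$, $|y'-y|_q\le r$ and $0\le\lambda\le2$, then
\begin{align}
\|Z(y)-\hZ(y)\|&\le C\ve r^k,\label{e1}\\
\|Z(y')-Z(y)\|&\le Cr^{k-1}|y'-y|_q,\label{e2}\\
\|Z(\lambda y)-\lambda^kZ(y)\|&\le C\ve r^k|\lambda-1| .\label{e3}
\end{align}
To see this, note that \eqref{lead} and \eqref{rem} give \eqref{e1} and $\|Z(y)\|\le Cr^k$ on any ball whose radius is a fixed multiple of $r$. By Markov's inequality for polynomials, a polynomial of degree at most $k$ which is bounded by $M$ on an interval of length at least $1$ is $2k^2M$-Lipschitz there. For \eqref{e2} apply this, coordinate by coordinate, to $\tau\mapsto Z(y+\tau r(y'-y)/|y'-y|_q)$ on $[0,1]$. For \eqref{e3} apply it to $\lambda\mapsto Z(\lambda y)-\lambda^kZ(y)$ on $[0,2]$. This polynomial vanishes at $\lambda=1$, and it is bounded by $C\ve r^k$ because the leading part cancels.

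{\it Step 1: a lower bound.} The set $\B\cap\R^d$ is compact. Hence it has a finite subset, not depending on $h$, which contains a point $y$ with $h(\hZ(y))\ge1-2L\ve$. Let $1\le\theta\le2$. On $\Omega\cap\{|\vk Y-\theta ry|_q\le\ve r\}$, \eqref{e1} and \eqref{e2} give
$$S\ge\bigl(\theta^k(1-2L\ve)-C\ve\bigr)r^k .$$
The right side exceeds $r^k$ for $\theta=1+C'\ve$, with a suitable constant $C'$ and $\ve$ small. By Lemma \ref{incr}, $\pk{|Y_i-\theta ry_i|\le cr}\ge\exp(-(\theta^q|y_i|^q+o(1))s)$ for every $c>0$. By independence, for large $s$,
\begin{equation}\label{low}
\pk{G>s}\ge e^{-(1+C\ve)s}.
\end{equation}

{\it Step 2: a Dirichlet radius.} Let $0<\delta\le\ve/(2d)$ and $I=\{i\le d:|Y_i|^q>\delta s\}$. Condition on $I$, on the signs of $Y_i$ for $i\in I$, and on all $Y_i$ with $i\notin I$, including those with $i>d$. By Lemma \ref{incr} with $a=\delta s$ we may write
$$|Y_i|^q=g_i(\mathcal E_i),\qquad i\in I,$$
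where the $\mathcal E_i$'s are independent unit exponential rvs. Here $g_i(0)=\delta s$, and $g_i$ satisfies \eqref{inc2} with $o(1)$ in place of $\omega(a)$. If $I\ne\emptyset$, write $\mathcal E_i=RU_i$, where $R=\sum_{i\in I}\mathcal E_i$ has the $Gamma(|I|,1)$ distribution and is independent of $(U_i)_{i\in I}$. If $I=\emptyset$, put $R=0$.

Let $\mathcal F$ be the $\sigma$-field generated by the conditioning variables and the $U_i$'s. Then $\Omega\in\mathcal F$ and $\vk Y=y(R)$, where $y(\rho)$, $\rho\ge0$, is an $\mathcal F$-measurable curve. Its coordinates outside $I$ are constant. Those in $I$ have constant signs and satisfy $|y_i(\rho)|^q=g_i(\rho U_i)$. Uniformly for $\rho\le2s$,
\begin{equation}\label{size}
g_i(\rho U_i)=\delta s+\rho U_i+o(s),\qquad\text{and hence}\qquad |y(\rho)|_q^q\le\rho+\ve s
\end{equation}
for large $s$. Since $\sigma(h)=1$, it follows from \eqref{e1} that on $\Omega\cap\{R\le2s\}$
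$$S\le(R+\ve s)^{k/q}+C\ve s^{k/q}.$$
On this event $G>s$ therefore forces $R\ge(1-C\ve)s$. On the other hand,
$$\pk{R>(1+\sqrt\ve)s}\le e^{-(1+\sqrt\ve+o(1))s}.$$
For small $\ve$, comparison with \eqref{low} shows that
\begin{equation}\label{A}
A=\{G>s\}\cap\Omega\cap\{|R-s|\le\sqrt\ve\,s\}\qquad\text{satisfies}\qquad\pk A=(1+o(1))\pk{G>s}.
\end{equation}

{\it Step 3: moving the radius.} Let $|\rho-s|\le\sqrt\ve\,s$ and $|\tau|\le2$, and put $\lambda=(1+\tau/\rho)^{1/q}$. Then $|\lambda-1|\le C/s$. For $i\in I$, \eqref{inc2} and \eqref{size} give
$$|y_i(\rho+\tau)|^q-\lambda^q|y_i(\rho)|^q=\tau U_i-\frac\tau\rho(\delta s+\rho U_i)+o(1),$$
which is at most $C\delta$ in absolute value for large $s$. Both terms on the left lie in $[\delta s/2,3s]$. By the mean value theorem,
$$|y_i(\rho+\tau)-\lambda y_i(\rho)|\le C\max(\delta,\delta^{1/q})\,r/s .$$
The same bound holds for $i\notin I$, since then $y_i(\cdot)$ is constant and $|y_i|\le\delta^{1/q}r$. We now fix $\delta$ so small that these bounds imply $|y(\rho+\tau)-\lambda y(\rho)|_q\le\ve r/s$. By \eqref{e2} and \eqref{e3}, on $\Omega$,
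$$\|Z(y(\rho+\tau))-\lambda^kZ(y(\rho))\|\le C\ve r^k/s .$$
Suppose that $h(Z(y(\rho)))>s^{k/q}$. As $h$ is homogeneous and Lipschitz, and $|s/\rho-1|\le2\sqrt\ve$, we obtain for large $s$
\begin{equation}\label{move}
h(Z(y(\rho+\tau)))>s^{k/q}\Bigl((1+\tau/\rho)^{k/q}-C\ve/s\Bigr)\ge(s+\tau-\gamma)^{k/q},
\end{equation}
where $\gamma=C\sqrt\ve$ with a suitable $C$.

Given $\mathcal F$, the event $A$ is a set of values of $R$, and it is empty if $I=\emptyset$. By \eqref{move}, its translate by $\tau$ consists of values of $R$ for which $G>s+\tau-\gamma$. The ratio of the density of $R$ at $\rho+\tau$ to its density at $\rho$ is
$$e^{-\tau}(1+\tau/\rho)^{|I|-1}=e^{-\tau}+o(1).$$
Hence $\pk{G>s+\tau-\gamma\mid\mathcal F}\ge(e^{-\tau}+o(1))\pk{A\mid\mathcal F}$, with a non-random $o(1)$. Take expectations, use \eqref{A}, and choose $\tau=x+\gamma$. This gives \eqref{goal} with $e^{-x-\gamma}$ on the right. Letting $\ve\downarrow0$ proves \eqref{goal}.

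$b)$ Again let $\sigma(h)=1$. Put $\vk Y=(Y_1,\ldots,Y_d)$, $S_d=h(\hZ(\vk Y))$ and $V=(S_d)_+^{1/k}$. By \eqref{lead}, $\sigma_d=\sup_{y\in\B\cap\R^d}h(\hZ(y))$ increases to $1$. Thus $c_d=\sigma_d^{-q/k}\in[1,2]$ for large $d$. Statement $a)$, applied to the chaos $\hZ(\vk Y)$, gives $c_dV^q\in GMDA(1)$. In particular $e^{-3r^q}=o(\pk{V>r})$ as $r\to\infty$.

With $\Xi$ as in Lemma \ref{approx}, put $D=(L+1)(4^{1/q}+1)^{k-1}\Xi$. This rv is independent of $V$, and $\E{e^{6D^q}}<\infty$ if $d$ is large. By Lemma \ref{incr}, $\E{e^{c|Y_i|^q}}<\infty$ for $c<1$. So the event
$$\{|\vk Y|_q\le4^{1/q}r,\ D\le r/2\}$$
fails with probability $O(e^{-3r^q})$. On this event $|S-S_d|\le Dr^{k-1}$ by \eqref{rem}. There $V>r+D$ implies $S>r^k$, and $S>r^k$ implies $V>r-D$. Consequently
$$\pk{V>r+D}-O(e^{-3r^q})\le\pk{S>r^k}\le\pk{V>r-D,\ D\le r/2}+O(e^{-3r^q}).$$
For fixed $z\in\R$, the ratio $\pk{V>r-z}/\pk{V>r}$ tends to $1$ if $q<1$, and to $e^{c_dz}$ if $q=1$. For large $r$ and $0\le z\le r/2$ it is at most $2e^{4z^q}$, by \eqref{inc1} and the inequality $r^q-(r-z)^q\le z^q$. Dominated convergence gives \eqref{st:b} if $q<1$. If $q=1$, it shows that all limit points of the ratio lie between $\E{e^{-c_dD}}>0$ and $\E{e^{c_dD}}<\infty$.

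$c)$ It remains to construct the counterexample. Let $q>2$ and let $\xi$ be an $N(0,1)$ rv. We take $Z_j=c_jN_j$, $j\ge1$, where $N_j$ is the standardised sum of the $Y_i$'s over the $j$th of a sequence of consecutive finite blocks. Start with $c_1=1$ and the block $\{1\}$.

Suppose that $Z_1,\ldots,Z_j$ and levels $u_1,\ldots,u_{j-1}$ have been chosen, and put $M_j=\max_{l\le j}|Z_l|$. This is a functional of finitely many risks, so \eqref{st:a} and \eqref{logas} hold for it with some constant $\sigma_j\in(0,\infty)$. Put $\psi=(u/\sigma_j)^q$ and $u(x)=u(1+x/(q\psi))$. For large $u$ define $c=c(u)$ by
$$\pk{c|\xi|>u}=\pk{M_j>u}.$$
Then $(u/c)^2\sim2\psi$. Since $q>2$, it follows that $c(u)\to0$. By \eqref{st:a} and Mills' ratio, as $u\to\infty$,
$$\frac{\pk{M_j>u(x)}}{\pk{M_j>u}}\to e^{-x},\qquad\frac{\pk{c|\xi|>u(x)}}{\pk{M_j>u}}\to e^{-2x/q}.$$
Choose $u=u_j\ge j$ so large that both ratios are within $1/j$ of their limits for $x=1,2$, that $\psi\ge j$, that $\pi_j:=\pk{M_j>u_j}\le1/j$, and that $c_{j+1}:=c(u_j)$ satisfies
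$$c_{j+1}^2\le2^{-j}\min(1,\pi_1,\ldots,\pi_{j-1}).$$
The variances of the $Y_i$'s are bounded away from zero and their third absolute moments are bounded. By the central limit theorem, we can choose the next block so long that
$$\bigl|\pk{|Z_{j+1}|>u_j(x)}-\pk{c_{j+1}|\xi|>u_j(x)}\bigr|\le\pi_j/j,\qquad x=0,1,2 .$$
This completes the inductive construction.

Since $\sum_jc_j^2<\infty$, the chaos $\Z$ is bounded. By Chebyshev's inequality, $\pk{\sup_{l\ge j+2}|Z_l|>u_j}\le2^{-j}\pi_j$. As $M_j$ and $Z_{j+1}$ are independent,
$$\frac{\pk{\|\Z\|>u_j(x)}}{\pk{\|\Z\|>u_j}}\to f(x):=\frac{e^{-x}+e^{-2x/q}}2,\qquad j\to\infty,\quad x=1,2 .$$
If $\|\Z\|\in GMDA(w)$ for some $w$, then $w(u_j)(u_j(1)-u_j)\to-\log f(1)$, and hence $f(2)=f(1)^2$. This is false for $q\ne2$. The Fr\'echet MDA is excluded because $u_j(1)/u_j\to1$ while $f(1)<1$. The Weibull MDA is excluded because $\|\Z\|$ is unbounded. \QED

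\textsc{Proof of Proposition} \ref{joint} Let $G_j=(S_j)_+^{q/k}$ and $v_j(s)=VaR_{G_j}(1-e^{-s})$. By Theorem \ref{main} and Lemma \ref{incr}, $v_j(s)\sim s$ and $v_j(s+x)-v_j(s)\to x$.

$i)$ Put $h^{(s)}=\min_j(s/v_j(s))^{k/q}h_j$ and
$$G^{(s)}=h^{(s)}(\Z)_+^{q/k}=\min_j\,sG_j/v_j(s).$$
For large $s$ we have $h^{(s)}\in\HH_{2L}$, and $\sigma(h^{(s)})^{q/k}\to\eta$. The probability $\pi(s)=\pk{G_j>v_j(s),\ j\le n}$ equals $\pk{G^{(s)}>s}$. Since $sv_j(s+x)/v_j(s)=s+x+o(1)$, for every $\ve>0$ and all large $s$ the probability $\pi(s+x)$ lies between $\pk{G^{(s)}>s+x+\ve}$ and $\pk{G^{(s)}>s+x-\ve}$. The uniformity in Theorem \ref{main} gives $\pi(s+x)/\pi(s)\to e^{-x/\eta}$, which is the claim.

$ii)$ For $i\ne j$, the functional $\tilde h=\max(\min(h_i,h_j),h_i/2)$ dominates $\min(h_i,h_j)$ and has $\sigma(\tilde h)\in[1/2,1)$. By \eqref{logas} applied to $\tilde h$, we get $\pk{G_i>v_i(s),\,G_j>v_j(s)}=o(e^{-s})$. So the components are pairwise asymptotically independent, and each is in the Gumbel MDA. The claim follows from Proposition 5.27 in \cite{Res}. \QED

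\section{Appendix}

We prove here the estimates used in Lemma \ref{approx}. They follow the decoupling approach to moment inequalities for chaos developed in \cite{KW,dlPG}. We need four known results. In them sums are finite, coefficients lie in a Banach space, $m\ge1$, and the $\epsilon_i$'s are independent symmetric signs, independent of everything else.

\begin{itemize}
\item[{\bf F1.}] (\cite{dlPG}, Theorem 3.1.1.) Let the vector valued kernels $f_{\vk i}$, indexed by $n$-tuples $\vk i$ of distinct integers, be invariant under simultaneous permutations of indices and arguments. Then the $L^m$ norms of $\sum_{\vk i}f_{\vk i}(Y_{i_1},\ldots,Y_{i_n})$ and $\sum_{\vk i}f_{\vk i}(Y^{(1)}_{i_1},\ldots,Y^{(n)}_{i_n})$ agree up to factors depending only on $n$. Here the sequences $(Y_i^{(l)})_i$ are independent copies of $(Y_i)_i$.

\item[{\bf F2.}] (\cite{LT}, Lemma 6.3, Theorem 4.4 and Lemma 4.6.) For independent centred vectors $V_i$, the norms $\|\sum V_i\|_m$ and $\|\sum\epsilon_iV_i\|_m$ agree up to a factor $2$. If $|c_i|\le1$, then $\|\sum\epsilon_ic_ix_i\|_m\le\|\sum\epsilon_ix_i\|_m$. If $(\zeta_i)$ and $(\zeta_i')$ are sequences of independent symmetric rvs with $\pk{|\zeta_i|>Cu}\le C\,\pk{|\zeta_i'|>u}$ for all $u>0$, where $C\ge1$, then $\|\sum\zeta_ix_i\|_m\le C^2\|\sum\zeta_i'x_i\|_m$.

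\item[{\bf F3.}] (\cite{LS}, Theorem 1.1.) Let the $W_i$'s be independent centred rvs such that $\|W_i\|_{2l}\le\alpha\|W_i\|_l<\infty$ for all $l\ge2$. Then for every set $\Theta$ of real coefficient vectors
$$\Bigl\|\sup_{c\in\Theta}\bigl|\sum c_iW_i\bigr|\Bigr\|_m\le C(\alpha)\Bigl(\Bigl\|\sup_{c\in\Theta}\bigl|\sum c_iW_i\bigr|\Bigr\|_1+\sup_{c\in\Theta}\Bigl\|\sum c_iW_i\Bigr\|_m\Bigr).$$

\item[{\bf F4.}] (Sudakov's minoration; \cite{LT}, Theorem 3.18.) A centred Gaussian process whose supremum has finite expectation is a totally bounded subset of $L^2$.
\end{itemize}

\begin{theo}\label{mom}
Assume A2 with $q\le2$. Let $\Z$ be a bounded chaos of degree $k\ge1$ and put $v(\Z)=\sup_t\|Z_t\|_2$. Then $\|\Z\|_2<\infty$, and with $C$ depending only on $q,k,K$
\begin{equation}\label{mom1}
\|\Z\|_m\le C\Bigl(m^{k/q}\,v(\Z)+m^{(k-1)/q}\,\|\Z\|_2\Bigr),\qquad m\ge2 .
\end{equation}
Moreover,
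\begin{equation}\label{mom2}
\lim_{d\to\infty}\ \sup_{t\in T}\ \sum_{\nu\not\prec d}a_{t,\nu}^2=0 .
\end{equation}
\end{theo}

\textsc{Proof of Theorem} \ref{mom} In Steps 1--3, $T$ is finite and only finitely many risks are involved. Constants depend only on $q,k,K$. Call a symmetric rv $W$ {\it of type $j$} if $\pk{|W|>u}=\exp(-u^{q/j})$ for $u\ge0$.

{\it Step 1: comparison of linear sums.} Fix $1\le j\le k$, and let the $W_i$'s be independent and of type $j$. For vectors $x_{i,l}$ put $p_i(y)=\sum_{l=1}^kx_{i,l}\phi_{i,l}(y)$. We claim that
\begin{equation}\label{cmp}
\Bigl\|\sum_ix_{i,j}\phi_{i,j}(Y_i)\Bigr\|_m\le C\Bigl\|\sum_ix_{i,j}W_i\Bigr\|_m,\qquad
\Bigl\|\sum_ix_{i,j}W_i\Bigr\|_m\le C\Bigl\|\sum_ip_i(Y_i)\Bigr\|_m .
\end{equation}
The first inequality follows from F2 and the upper bound in A2.

For the second, take independent copies $Y_i^{(0)},\ldots,Y_i^{(k)}$ of $Y_i$. If they are distinct, let $\beta_{i,l}$ be the coefficient of $\phi_{i,j}$ in the $l$th Lagrange basis polynomial for these nodes, and put $\zeta_i=1/\max_l|\beta_{i,l}|$. Otherwise put $\zeta_i=\beta_{i,l}=0$. By Lagrange interpolation,
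$$\zeta_ix_{i,j}=\sum_{l=0}^k\zeta_i\beta_{i,l}\,p_i(Y_i^{(l)}),\qquad|\zeta_i\beta_{i,l}|\le1 .$$
Applying F2, first conditionally on the nodes, we get
\begin{equation}\label{lagr}
\Bigl\|\sum_i\epsilon_i\zeta_ix_{i,j}\Bigr\|_m\le2(k+1)\Bigl\|\sum_ip_i(Y_i)\Bigr\|_m .
\end{equation}
By A2 there is a constant $b\ge2$ such that $\pk{z<|Y_i|\le bz}\ge e^{-Cz^q}$ for $z\ge1$. So for $z\ge1$, with probability at least $e^{-Cz^q}$,
$$b^{2l}z<|Y_i^{(l)}|\le b^{2l+1}z\qquad\text{for all }l=0,\ldots,k .$$
On this event the nodes are at most $Cz$ in modulus and at least $z$ apart. The coefficient of $y^n$ in each Lagrange basis polynomial is then at most $Cz^{-n}$ in modulus. Only the powers $n\ge j$ contribute to $\beta_{i,l}$, so $\zeta_i\ge z^j/C$. Taking $z=\max(1,cu^{1/j})$ with a small constant $c$, we find that $\pk{\zeta_i>u/C}\ge C^{-1}\exp(-u^{q/j})$ for all $u>0$. Now F2 and \eqref{lagr} give the second inequality in \eqref{cmp}.

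{\it Step 2: decoupling.} Let $\Z^{[n]}$ be the part of \eqref{chaos} in which $\nu$ has exactly $n$ non-zero entries. Replace each $Y_i$, independently with probability $1-\theta$, by an independent copy. The conditional expectation of the resulting chaos given the original risks is $\sum_{n\le k}\theta^n\Z^{[n]}$. Its $L^2$ norm is therefore at most $\|\Z\|_2$ for all $\theta\in[0,1]$. Interpolation in $\theta$ gives $\|\Z^{[n]}\|_2\le C\|\Z\|_2$.

For $n\ge1$, let $\vk j=(j_1,\ldots,j_n)$ have positive integer entries with sum at most $k$, and let $\vk i$ be an $n$-tuple of distinct indices. Put $x_{\vk i,\vk j}=(a_{t,\nu}/n!)_{t\in T}$, where $\nu_{i_l}=j_l$ for $l\le n$ and the other entries of $\nu$ vanish. Then
$$\Z^{[n]}=\sum_{\vk i}\sum_{\vk j}x_{\vk i,\vk j}\prod_{l=1}^n\phi_{i_l,j_l}(Y_{i_l}),$$
and the inner sums are symmetric kernels in the sense of F1. Define
$$D_{\vk j}=\sum_{\vk i}x_{\vk i,\vk j}\,W^{(1)}_{i_1}\cdots W^{(n)}_{i_n},$$
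where all $W_i^{(l)}$ are independent and $W_i^{(l)}$ is of type $j_l$. Apply F1, and then apply \eqref{cmp} to each of the $n$ independent sequences in turn, conditionally on the others. This gives
\begin{equation}\label{dec}
\|\Z^{[n]}\|_m\le C\sum_{\vk j}\|D_{\vk j}\|_m,\qquad\|D_{\vk j}\|_2\le C\|\Z^{[n]}\|_2\le C\|\Z\|_2 .
\end{equation}
By orthogonality, also $v(D_{\vk j})\le Cv(\Z)$ and $\|\Z^{[0]}\|\le v(\Z)$.

{\it Step 3: moments of the decoupled forms.} Let the $W_i$'s be independent and of type $j$, and let $\xi$ be $N(0,1)$. Since $q\le2$, we have $j/q\ge1/2$. Hence for integers $1\le l\le N$
$$\E{W_i^{2l}}\le(Cl^{j/q})^{2l}\le(C'N^{j/q-1/2})^{2l}\,\E{\xi^{2l}}.$$
Expanding the $2N$th power of $\sum c_iW_i$ and comparing it term by term with a Gaussian sum, we obtain
\begin{equation}\label{scal}
\Bigl\|\sum_ic_iW_i\Bigr\|_m\le Cm^{j/q}\Bigl\|\sum_ic_iW_i\Bigr\|_2,\qquad m\ge2,
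\end{equation}
for real $c_i$'s. We claim that every form $D$ of the same shape as $D_{\vk j}$, with coefficients in $\ell_\infty(T')$ for an arbitrary set $T'$, satisfies
\begin{equation}\label{ind}
\|D\|_m\le C\Bigl(m^{J/q}v(D)+m^{(J-1)/q}\|D\|_2\Bigr),\qquad J=j_1+\cdots+j_n .
\end{equation}
Since $v(D)\le\|D\|_2$ and every normed space embeds in some $\ell_\infty(T')$, \eqref{ind} implies $\|D\|_m\le Cm^{J/q}\|D\|_2$ for coefficients in any normed space.

Let $\mathbb E_1$ denote expectation over the first sequence. The $L^l$ norm of a rv of type $j$ is of order $l^{j/q}$, so F3 applies. Together with \eqref{scal} it gives
$$(\mathbb E_1\|D\|^m)^{1/m}\le C\bigl(m^{j_1/q}D'+D''\bigr),\qquad D'=\sup_t(\mathbb E_1D_t^2)^{1/2},\quad D''=(\mathbb E_1\|D\|^2)^{1/2}.$$
For $n=1$ this is \eqref{ind}. For $n>1$ we use induction. The rv $D'$ is the norm of the $(n-1)$-linear form with components $\mathbb E_1(\chi D_t)$, indexed by $t$ and by the functions $\chi$ of the first sequence with $\|\chi\|_2\le1$. Each of these components has $L^2$ norm at most $v(D)$, and $\|D'\|_2\le\|D\|_2$. The rv $D''$ is the norm of an $(n-1)$-linear form with values in $L^2(\ell_\infty(T'))$, and $\|D''\|_2=\|D\|_2$. Hence
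$$\|D'\|_m\le C\bigl(m^{(J-j_1)/q}v(D)+m^{(J-j_1-1)/q}\|D\|_2\bigr),\qquad\|D''\|_m\le Cm^{(J-j_1)/q}\|D\|_2 .$$
As $j_1\ge1$, \eqref{ind} follows. With Step 2, this proves \eqref{mom1} in the finite case.

{\it Step 4: the general case.} For finite $T$, \eqref{mom1} extends to infinitely many risks by $L^2$ convergence and Fatou's lemma. In particular, $M=\max_{t\in T_0}|Z_t|$ satisfies $\|M\|_4\le C\|M\|_2$ for every finite $T_0\subset T$. By the Paley--Zygmund inequality, $\pk{\|\Z\|\ge\|M\|_2/2}\ge1/C$. Since $\|\Z\|$ is finite a.s., $\|M\|_2$ is bounded uniformly in $T_0$. Monotone convergence gives $\|\Z\|_2<\infty$ and \eqref{mom1}.

To prove \eqref{mom2}, replace the first sequence in $D_{\vk j}$ by independent $N(0,1)$ rvs $\xi_i$, and call the result $\widetilde D$. As $q/j_1\le2$, F2 and \eqref{dec} give $\|\widetilde D\|_2\le C\|\Z\|_2$ in the finite case, and by the same passage to the limit in general. Write $\widetilde D_t=\sum_ib_{t,i}\xi_i$, where $b_t=(b_{t,i})_i\in\ell_2$ depends only on the other $n-1$ sequences. By F4, applied conditionally on those sequences, $\{b_t:t\in T\}$ is a.s. totally bounded in $\ell_2$. Thus
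$$\sup_t\sum_{i>d}b_{t,i}^2\to0\quad\text{a.s.},\qquad d\to\infty .$$
These suprema are dominated by the integrable rv $\mathbb E_1\|\widetilde D\|^2$. Taking expectations, we conclude that
$$\sup_t\sum_{\vk i:\,i_1>d}(x_{\vk i,\vk j})_t^2\to0 .$$
Every $\nu\not\prec d$ corresponds to some pair $(\vk i,\vk j)$ with $i_1>d$, and there are finitely many $\vk j$. This proves \eqref{mom2}. \QED

\begin{thebibliography}{99}

\bibitem{AHLT} S.~Asmussen, E.~Hashorva, P.J. Laub, and T.~Taimre.
Tail asymptotics of light-tailed Weibull-like sums.
{\em Probab. Math. Statist.}, 37:235--256, 2017.

\bibitem{Bor} C.~Borell.
Tail probabilities in Gauss space.
In {\em Vector Space Measures and Applications I}, Lecture Notes in Math. 644, pages 73--82. Springer, 1978.

\bibitem{CS} A.~Chakrabarty and G.~Samorodnitsky.
Asymptotic behaviour of high Gaussian minima.
{\em Stochastic Process. Appl.}, 128:2297--2324, 2018.

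\bibitem{DR} R.~Davis and S.~Resnick.
Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution.
{\em Stochastic Process. Appl.}, 30:41--68, 1988.

\bibitem{DLS} Yu.A. Davydov, M.A. Lifshits, and N.V. Smorodina.
{\em Local Properties of Distributions of Stochastic Functionals}.
Amer. Math. Soc., 1998.

\bibitem{DFH} K.~D\c{e}bicki, J.~Farkas, and E.~Hashorva.
Random scaling of Gumbel risks.
arXiv:1312.7132, 2013.

\bibitem{dlPG} V.H. de~la Pe\~na and E.~Gin\'e.
{\em Decoupling: From Dependence to Independence}.
Springer, 1999.

\bibitem{Ehr} A.~Ehrhard.
Sym\'etrisation dans l'espace de Gauss.
{\em Math. Scand.}, 53:281--301, 1983.

\bibitem{GPT} N.~Gantert, J.~Prochno, and P.~Tuchel.
Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps principle.
arXiv:2602.01168, 2026.

\bibitem{H} E.~Hashorva.
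Extremes of aggregated Dirichlet risks.
arXiv:1404.3304, 2014.

\bibitem{HKP} E.~Hashorva, D.~Korshunov, and V.I. Piterbarg.
Asymptotic expansion of Gaussian chaos via probabilistic approach.
{\em Extremes}, 18:315--347, 2015.

\bibitem{KW} S.~Kwapie\'n and W.A. Woyczy\'nski.
{\em Random Series and Stochastic Integrals: Single and Multiple}.
Birkh\"auser, 1992.

\bibitem{LS} R.~Lata{\l}a and M.~Strzelecka.
Comparison of weak and strong moments for vectors with independent coordinates.
{\em Mathematika}, 64:211--229, 2018.

\bibitem{LedT} A.W. Ledford and J.A. Tawn.
Statistics for near independence in multivariate extreme values.
{\em Biometrika}, 83:169--187, 1996.

\bibitem{Led} M.~Ledoux.
A note on large deviations for Wiener chaos.
In {\em S\'eminaire de Probabilit\'es XXIV}, Lecture Notes in Math. 1426, pages 1--14. Springer, 1990.

\bibitem{LT} M.~Ledoux and M.~Talagrand.
{\em Probability in Banach Spaces}.
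Springer, 1991.

\bibitem{Lif} M.A. Lifshits.
{\em Gaussian Random Functions}.
Kluwer, 1995.

\bibitem{Pit} V.I. Piterbarg.
High extrema of Gaussian chaos processes.
{\em Extremes}, 19:253--272, 2016.

\bibitem{Res} S.I. Resnick.
{\em Extreme Values, Regular Variation, and Point Processes}.
Springer, 1987.

\bibitem{Roo86} H.~Rootz\'en.
Extreme value theory for moving average processes.
{\em Ann. Probab.}, 14:612--652, 1986.

\bibitem{Roo87} H.~Rootz\'en.
A ratio limit theorem for the tails of weighted sums.
{\em Ann. Probab.}, 15:728--747, 1987.

\end{thebibliography}
\end{document}
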